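# A flatness-based saturated controller suited to every reversible input constraint exists exactly up to order two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input limits can be met in flatness-based control by computing a linear feedback in the flat output space and shrinking it, without changing its direction, until it is admissible. For a general flat system, the admissible set depends on the state. This paper determines when one gain can serve all such sets. The sets are assumed to contain the origin in their interior, to have a locally Lipschitz gauge, and to be reversible: an admissible motion stays admissible when run backwards. A stabilizing gain is called universal if, under every such constraint, all trajectories that stay in a compact part of its domain converge to the target.

We prove that a universal gain exists if and only if every integrator chain of the Brunovsky form has length at most two. When all chains have length two, the universal gains are exactly the proportional-derivative (PD) gains given by positive scalar matrices. Each excluded stabilizing gain, however it couples the channels, has a periodic orbit for a suitable state-dependent ball. As an application, computed torque with arbitrary positive scalar gains and a capped position term steers a fully actuated arm to its target from every position, provided that the torque limits leave a margin over gravity and the initial speed is below an explicit bound.

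**Index Terms:** Differential flatness, saturated control, state-dependent input constraints, periodic orbits, bilinear systems.

## I. Introduction

Differential flatness turns a nonlinear model into chains of integrators, but it distorts the input constraints [1]. Do, Blanchini and Prodan [2] handle this for the quadcopter by scaling a linear feedback onto a convex set in the flat output space. Their law is explicit and is certified on an invariant ellipsoid. They close by pointing to other classes of flat systems. Similar scalings are used in process control [3] and robotics [4].

The quadcopter is special because its constraint in the flat output space does not depend on the state. For a robot arm, by contrast, the admissible accelerations vary with both position and velocity. The scheme is therefore most useful if its gain can be selected without studying these sets.

The classical theory concerns fixed constraints. With one input, saturated linear feedback globally stabilizes the double integrator but no longer chain [5], [6], for which nonlinear laws are needed [7]. The vector double integrator with a radial saturation on a fixed Euclidean ball has an explicit Lyapunov function [8, Remark 13]. These results cover neither state-dependent sets nor arbitrary coupling between several long chains. For manipulators, global regulation with bounded torques is available through energy-based laws [9], which do not give linear error dynamics. Optimization-based filters handle state-dependent constraints, but they can create limit cycles [10].

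This work considers all reversible constraints at once. Its contributions are the following. We:

- show that scalar PD feedback makes every confined trajectory converge, for chains of length at most two and any reversible constraint;
- show that no linear gain has this property once a chain has length three or more;
- show that no other linear gain has it when all chains have length two;
- apply the first result to torque-limited mechanical systems, and show that it fails for nearest-point projection.

Section II presents the model and the tools. Section III states and proves the characterization. Section IV gives the application and the comparison, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\operatorname{spr}$ is the spectral radius, and $\operatorname{Fix}R=\ker(R-I)$. If a matrix $X$ acts on a subspace or quotient $U$, then $X_U$ is the induced map.

## II. Model representation and prerequisites

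### A. The model and its constraints in the flat output space

After linearization, the flat output $\sigma\in\mathbb R^m$, measured from the target, obeys $\sigma_i^{(r_i)}=v_i$. Collecting the derivatives $\sigma_i^{(j)}$, $0\le j<r_i$, in $\xi\in\mathbb R^n$ gives $\dot\xi=A\xi+Bv$. The matrix $A$ is nilpotent, and
$$\mathbb R^n=\bigoplus_{j\ge0}A^j\operatorname{Im}B=\operatorname{Im}B\oplus\operatorname{Im}A. \tag{1}$$

Time reversal multiplies $\sigma_i^{(j)}$ by $(-1)^j$. It acts on $\xi$ by a diagonal matrix $R$, and on $v$ by $S=\operatorname{diag}((-1)^{r_i})$. Note that $RA=-AR$, that $R$ preserves the summands in (1), and that $\ker A\subset\operatorname{Fix}R$.

A *constraint* is a family
$$\mathcal V(\xi)=\{v:\varphi(\xi,v)\le1\},\qquad \xi\in\Omega .$$
Here $\Omega=R\Omega$ is an open neighborhood of the origin. The gauge $\varphi\ge0$ is locally Lipschitz in $(\xi,v)$ and positively homogeneous of degree one in $v$. Convexity is not required.

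The constraint is *reversible* if $\mathcal V(R\xi)=S\mathcal V(\xi)$. This is the case for frictionless mechanical systems whose flat outputs are positions and whose force limits do not depend on velocity.

The saturation of [2] and the closed loop are
$$\operatorname{sat}_\xi(y)=\lambda y,\quad \lambda=\frac1{\max\{1,\varphi(\xi,y)\}},\qquad \dot\xi=A\xi+B\operatorname{sat}_\xi(F\xi). \tag{2}$$
Put $M=BF$ and $H=A+M$. A trajectory is *confined* if it stays in a compact subset of $\Omega$ for all $t\ge0$.

**Definition 1.** The gain $F$ is *universal* if $H$ is Hurwitz and, for every reversible constraint, every confined trajectory of (2) tends to zero.

### B. Bilinear control and Lie-theoretic tools

Treating the scaling factor as a free input leads to
$$\dot\xi=(\alpha A+\beta M)\xi,\qquad 0\le\beta\le\alpha, \tag{3}$$
with bounded measurable controls $w=(\alpha,\beta)$ on compact intervals. When $\alpha>0$, a change of time gives $\alpha=1$ and $\lambda=\beta/\alpha$. We follow the control-set viewpoint on such systems [11].

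Let $\mathfrak g$ be the Lie algebra generated by $A$ and $M$, and let $\mathcal G$ be its connected matrix group with the Lie topology. Write $g(t)$ for the transition matrix of (3), and $g(w)\in\mathcal G$ for its final value. A control is:

- *strict* if $\beta$ and $\alpha-\beta$ have positive lower bounds;
- *regular* if the matrices $g(t)^{-1}Ag(t)$ and $g(t)^{-1}Mg(t)$ span $\mathfrak g$, that is, if the differential of $w\mapsto g(w)$ is onto.

Let $\mathcal R$ be the set of endpoints $g(w)$ of strict regular controls. The following facts are standard [12], [13].

**Proposition 1.**

1. Regularity survives concatenation and small $L^1$ changes. A regular polynomial control is regular on every subinterval.
2. Let $w$ be regular, $w'$ close to $w$ in $L^1$, and $g'\in\mathcal G$ close to $g(w)$. Then a uniformly small correction of $w'$ has endpoint $g'$. The correction can be polynomial, or smooth and zero near the ends.
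3. Strict regular polynomial controls are $L^1$-dense among all controls.
4. $\mathcal R$ is nonempty and open. Each of its elements is reached by a strict regular polynomial control. It is stable under left and right multiplication by any $g(w)$.

*Proof.* Item 1 follows from continuity and analyticity, and item 2 from the implicit function theorem. Krener's accessibility argument [12] gives strict regular controls of bounded size on arbitrarily short intervals. Inserting one and approximating gives item 3. For item 4, approximate by strict controls and correct by item 2. ∎

We also recall two facts from Lie theory [14, Ch. III], [15, Ch. IX].

**Proposition 2.**

1. A completely reducible Lie algebra of real matrices is the direct sum of a semisimple ideal and its center. The center is diagonalizable over $\mathbb C$.
2. A connected semisimple matrix group $\mathcal L$ is closed. Each $\ell\in\mathcal L$ is a product $\ell_e\ell_h\ell_u$ of commuting elliptic, hyperbolic and unipotent elements of $\mathcal L$, and $\ell_h^t\in\mathcal L$ for all real $t$.

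## III. Universal saturated control design

### A. Controller characterization

**Theorem 1.**

1. If all $r_i\le2$, a universal gain exists.
2. If some $r_i\ge3$, no gain is universal.
3. If all $r_i=2$, the gain $F\xi=-K_p\sigma-K_d\dot\sigma$ is universal if and only if $K_p=k_pI$ and $K_d=k_dI$ with $k_p,k_d>0$.

Moreover, suppose that $H$ is Hurwitz and that $F$ is excluded by item 2 or 3. Then (2) has a nonconstant periodic orbit for some constraint
$$\mathcal V(\xi)=\{v:\|v\|\le\rho(\xi)\},\qquad \rho(R\xi)=\rho(\xi), \tag{4}$$
where $\rho:\mathbb R^n\to(0,\infty)$ is Lipschitz and constant outside a compact set.

We first prove the positive statements in a slightly stronger form. Let all $r_i\le2$. Split $\sigma=(x,z)$ into its second-order and first-order components, and saturate the command
$$y=\big(-k_p(\|x\|)\,x-k_d\dot x,\ -Kz\big). \tag{5}$$
Here $-K$ is Hurwitz and $k_d>0$. The function $k_p(\cdot)$ is positive, locally Lipschitz and constant near zero.

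Reversibility can be weakened to the following condition. For all unit vectors $e$ and all $p,s,a>0$ for which the states $(x,\dot x,z)$ below lie in $\Omega$,
$$(-ae,0)\in\mathcal V(pe,-se,0)\ \Longrightarrow\ (-ae,0)\in\mathcal V(pe,se,0). \tag{6}$$
In words, an inward acceleration that is available while approaching the target is also available while leaving it.

**Proposition 3.** Under (6), the origin is locally exponentially stable for the input $v=\operatorname{sat}_\xi(y)$ given by (5). Its domain of attraction consists exactly of the initial states of confined trajectories.

*Proof.* Near the origin the loop is linear and stable. Along a confined trajectory, $\lambda$ has a positive lower bound. With $L=x\dot x^\top-\dot xx^\top$, we have
$$\dot z=-\lambda Kz,\qquad \dot L=-\lambda k_dL ,$$
so $z\to0$ and $L\to0$. This use of area contraction is in the spirit of [16].

Every limit point therefore lies in a plane $\{x=pe,\ \dot x=\dot pe,\ z=0\}$. Such a plane is invariant and carries the equation
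$$\ddot p=-b(p,\dot p),\qquad b=\lambda\,\big(k_p(|p|)p+k_d\dot p\big),$$
whose only equilibrium is zero. Suppose that this equation has no periodic orbit. By the Poincaré–Bendixson theorem, the limit set then contains the origin, and convergence follows.

To exclude periodic orbits, we compare an orbit with its mirror image, as is classical for Liénard equations. For $p,s>0$, the value $b(p,s)$ is the smaller of $k_pp+k_ds$ and the largest admissible inward acceleration. Hence (6) gives
$$b(p,-s)\le b(p,s). \tag{7}$$

At a critical point of a nonzero solution, $p\ddot p<0$. So a periodic solution changes sign, and it has one extremum between consecutive zeros. Take an excursion in $p>0$, with outward speed $s_+(p)$ and return speed $s_-(p)$.

Near the turning point, $b>0$ and the speed can serve as the independent variable:
$$\frac{dp_+}{ds}=-\frac{s}{b(p_+,s)},\qquad \frac{dp_-}{ds}\le-\frac{s}{b(p_-,s)},\qquad p_+(0)=p_-(0).$$
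The comparison principle gives $p_-\le p_+$, hence $s_-\le s_+$ there. Away from the turning point,
$$-\frac{ds_+}{dp}=\frac{b(p,s_+)}{s_+},\qquad -\frac{ds_-}{dp}=\frac{b(p,-s_-)}{s_-}\le\frac{b(p,s_-)}{s_-}.$$
Comparison for decreasing $p$ preserves $s_-\le s_+$ down to $p=0$. For small $p$ we have $b(p,-s_-)<0<b(p,s_+)$, so in fact $s_-(0)<s_+(0)$.

The same holds for $p<0$, with $-e$ in place of $e$. The speed thus decreases strictly from each zero to the next, which rules out periodicity. ∎

This proves item 1 and the sufficiency in item 3. For the rest of Section III, $H$ is Hurwitz.

### B. From closed trajectories to periodic orbits

From now on, a *plane* is a two-dimensional subspace that is invariant under $A$ and $M$ and on which $A\ne0$. The next result shows that, outside planes, a reversible constraint can imitate the free input in (3).

**Proposition 4.** Let $g\in\mathcal R$ and $g\xi_0=\xi_0\ne0$. If $\xi_0$ lies in no plane, then (2) has a nonconstant periodic orbit for some constraint (4).

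*Proof.* Let $O=\mathcal G\xi_0$ and $W=\operatorname{span}O$. We have $A_W\ne0$, since otherwise (3) would read $\dot\xi=\beta H\xi$ on $W$ and could not return to $\xi_0$.

*Step 1: $\dim O\ge3$.* If $AM=0$ on $W$, then $AW=AHW=A^2W$, which contradicts nilpotency. By analyticity, some $\xi\in O$ therefore has $A\xi\ne0$ and $AM\xi\ne0$.

Suppose that $\dim O\le2$. Then $\mathcal T=\mathfrak g\xi$ is spanned by $A\xi\in\operatorname{Im}A$ and $M\xi\in\operatorname{Im}B$. Split the following vectors of $\mathcal T$ according to (1).

- From $[A,M]\xi$ we get $AM\xi=aA\xi$ with $a\ne0$, and $MA\xi=cM\xi$.
- From $[A,[A,M]]\xi$ we get $A^2\xi\in\mathbb RA\xi$, so $A^2\xi=0$. Hence $cM\xi=HA\xi\ne0$.
- From $[M,[A,M]]\xi$ we then get $M^2\xi\in\mathbb RM\xi$.

Thus $\mathcal T$ is a plane. It contains $H\xi$, hence $\xi$, hence $O$. This is a contradiction.

*Step 2: an exceptional set.* Let $\mathcal Z=\ker F\cup\operatorname{Fix}R$. We claim that a trajectory in $O$ with $\inf\beta>0$ spends zero time in $\mathcal Z$. Recall that an absolutely continuous function has zero derivative almost everywhere on its zero set.

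If $F\xi=0$ on a set of positive measure, repeated differentiation gives $FA^j\xi=0$ for all $j$, almost everywhere on that set. The last nonzero vector $A^j\xi$ is then in $\ker H$, which is impossible.

If $R\xi=\xi$ on a set of positive measure, then $R\dot\xi=\dot\xi$ almost everywhere on it. The $\operatorname{Im}A$ component gives $A\xi=0$, so $\dot\xi=\beta H\xi$. Repeated differentiation gives $AH^j\xi=0$ for all $j$. The vectors $H^j\xi$ then span an invariant subspace on which $A=0$. It contains $O$, which contradicts $A_W\ne0$.

*Step 3: switching off the saturation near $\mathcal Z$.* Choose strict regular polynomial controls $w_\theta$, with $\theta$ in a small closed ball, such that $\theta\mapsto g(w_\theta)$ is a chart of $\mathcal G$ centered at $g$. Let $\chi_\eta$ be a Lipschitz function with values in $[0,1]$, equal to one within distance $\eta$ of $\mathcal Z$ and to zero beyond $2\eta$. Along the trajectory from $\xi_0$, replace $\beta_\theta$ by
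$$\beta_\theta+\chi_\eta(\xi)(\alpha_\theta-\beta_\theta).$$

As $\eta\to0$, the time spent within $2\eta$ of $\mathcal Z$ tends to zero uniformly in $\theta$. Otherwise, a weak-* limit of the controls would contradict Step 2. The modified endpoints are thus continuous in $\theta$ and uniformly close to $g(w_\theta)$. By Brouwer's theorem, one of them equals $g$.

We obtain a closed trajectory, parametrized by a circle $\mathbb T$. There are finitely many disjoint closed arcs $I_i\subset\mathbb T$ on which $\beta=\alpha$, and whose interiors contain all visits to $\mathcal Z$. Let $J$ be the closure of their complement. On some subinterval of $J$, the control is still the regular polynomial $w_\theta$.

*Step 4: the ends of the arcs.* A *conflict* is a pair $t\ne t'$ with $\xi(t)=\xi(t')$ or $\xi(t)=R\xi(t')$.

On $I_i$, the trajectory follows an injective curve $e^{sH}p$. Only countably many of its points are in conflict with another of its points. Otherwise, the analytic equation $e^{sH}p=Re^{s'H}p$ would have a branch $s'=f(s)$. Differentiating and taking the $\operatorname{Im}A$ component gives $(1+f')A\xi=0$. By Step 2, $A\xi$ does not vanish identically, so $f(s)=s_0-s$. Then $\|e^{sH}p\|=\|e^{(s_0-s)H}p\|$ for all $s$, which is impossible for a Hurwitz matrix.

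Shrink each $I_i$ slightly, so that its endpoints have no conflict within $I_i$. This property is open, and so is the absence of visits to $\mathcal Z$ during $J$. By Proposition 1, we may then make the control on $J$ strict and piecewise polynomial, with regular pieces. Closure of the trajectory is restored on the untouched subinterval.

*Step 5: removing the conflicts with $t\in J$.* By (1), the segment $\{(A+\lambda M)\xi:\lambda_0\le\lambda\le1\}$ avoids zero whenever $\xi\ne0$ and $\lambda_0>0$. Hence $\|\xi(t)-\xi(t')\|\ge c|t-t'|$ for nearby times and some $c>0$. Also $R\xi(t)\ne\xi(t)$ on $J$. So, among pairs in $J\times\mathbb T$, a neighborhood of the diagonal and of the sets $\partial I_i\times I_i$ is free of conflicts, even after small perturbations.

The remaining pairs form a compact set $\mathcal P$. For $(t,t')\in\mathcal P$, some arc of $\mathbb T$ contains $t$, misses $t'$, and begins and ends with subintervals of $J$ lying before and after $t$. Vary the control on the first subinterval and undo the effect on the second. By regularity, this moves $\xi(t)$ in any direction tangent to $O$, while $\xi(t')$ stays fixed.

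The closing condition is a submersion. By compactness, finitely many such variations are therefore tangent to a smooth family $\xi_\theta$ of closed trajectories for which both maps
$$\theta\mapsto\xi_\theta(t)-\xi_\theta(t'),\qquad \theta\mapsto\xi_\theta(t)-R\xi_\theta(t')$$
have rank at least three on $\mathcal P$. They are Lipschitz in the two variables $(t,t')$. By the implicit function theorem, the parameters that admit a conflict in $\mathcal P$ lie in countably many Lipschitz images of sets of dimension $\dim\theta-1$. Choose a small $\theta$ outside this null set.

*Step 6: the constraint.* Replace the jumps of the control by linear ramps on very short subintervals of $J$, and close the trajectory with a smooth correction. No conflict with $t\in J$ reappears. After a change of time, we have a periodic solution of $\dot\xi=A\xi+Bv$ with $v=\lambda F\xi$. The factor $\lambda(t)\in(0,1]$ is Lipschitz and equals one outside $J$.

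Put $d(\xi,\xi')=\min\{\|\xi-\xi'\|,\|\xi-R\xi'\|\}$. Then $d(\xi(t),\xi(t'))\ge c|t-t'|$ for all $t\in J$, all $t'\in\mathbb T$ and some $c>0$. Also $\epsilon=\min_J\|v\|>0$. Define
$$\rho(\xi)=\max\Big\{\epsilon,\ \max_{t'\in\mathbb T}\big(\|v(t')\|-\Lambda\, d(\xi,\xi(t'))\big)\Big\}.$$
This function is as required in (4). We have $\rho(\xi(t))\ge\|v(t)\|$ for all $t$, with equality on $J$ if $\Lambda$ is large. Hence $\operatorname{sat}_\xi(F\xi)=v$ along the orbit. ∎

### C. Chains of length three or more

In this subsection and the next, assume that no constraint (4) produces a nonconstant periodic orbit. Applying Proposition 4 to powers of $g$ gives:

**(P)** If $g\in\mathcal R$, $N\ge1$ and $g^N\xi=\xi\ne0$, then $\xi$ lies in a plane.

Fix a maximal chain of subspaces invariant under $A$ and $M$. Its successive quotients are called the *factors*.

Every invariant subspace satisfies $W=HW=AW+MW$, and hence $W=\sum_jA^jMW$. It is therefore graded by (1). Each factor $U$ inherits the decomposition
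$$U=\bigoplus_{j\ge0}A_U^j\operatorname{Im}M_U=\operatorname{Im}M_U\oplus\operatorname{Im}A_U. \tag{8}$$
If some $r_i\ge3$, the summand $j=2$ is nonzero for some factor, whose dimension is then at least three. Item 2 of Theorem 1 thus follows from the next result.

**Proposition 5.** Under (P), every factor $U$ with $A_U\ne0$ has dimension two.

*Proof.* Let $\Pi$ range over the finitely many two-dimensional factors with $A_\Pi\ne0$. By (8), $M_\Pi$ has rank one, with eigenvalues $0$ and $\operatorname{tr}H_\Pi<0$. So $0<\det g_\Pi<1$ for $g\in\mathcal R$.

A plane is irreducible, since an invariant line in it would be killed by both $A$ and $M$. Every plane is therefore isomorphic to some $\Pi$. By (P), a root of unity in the spectrum of $g\in\mathcal R$ must be an eigenvalue of some $g_\Pi$, and so equals $\pm1$.

*Step 1: the same holds for every eigenvalue of $g_U$ of modulus one.* Let all matrices act on the direct sum of the factors. By Proposition 2, the image of $\mathfrak g$ is a semisimple algebra $\mathfrak l$ plus its center.

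Both $A$ and $\mathfrak l$ are traceless on each joint eigenspace of the center, so $A\in\mathfrak l$. The center is thus spanned by the central part $Z$ of $M$. Hence $g=\ell e^{\tau Z}$, with $\ell$ in the group $\mathcal L$ of $\mathfrak l$ and $\tau=\int\beta>0$. Since $\mathcal R$ is open, all nearby pairs $(\ell,\tau)$ also come from $\mathcal R$.

By irreducibility, $Z_U$ has only two conjugate eigenvalues, possibly equal. Their real part is $\operatorname{tr}H_U/\dim U<0$.

Let $\mu$ be an eigenvalue of $g_U$ with $|\mu|=1$. A joint eigenvector of $\ell_e,\ell_h,\ell_u$ and $Z$ gives $\mu=\mu_e\mu_he^{\tau z}$, with $\mu_h=e^{-\tau\operatorname{Re}z}$. Choose $\tau'$ near $\tau$ with $\tau'\operatorname{Im}z\in\pi\mathbb Q$. Choose $\ell_e'$ of finite order near $\ell_e$, in the compact group generated by $\ell_e$. Then
$$\ell_e'\,\ell_h^{\tau'/\tau}\,\ell_u\,e^{\tau'Z}$$
comes from $\mathcal R$ and has a root of unity near $\mu$ as an eigenvalue. Passing to the limit shows that $\mu=\pm1$ and that $\mu$ is an eigenvalue of some $g_\Pi$.

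*Step 2: reaching the unit circle.* By (8), $A_UH_U^{-1}$ is a projector onto $\operatorname{Im}A_U$. Hence
$$\int_0^\infty\operatorname{tr}(Ae^{sH})_U\,ds=-\operatorname{rank}A_U\ne0 .$$
The analytic function $h\mapsto\operatorname{tr}(Ah)_U$ is therefore nonzero on a dense open subset of $\mathcal G$. The same is true for each $\Pi$.

Let $\mathcal H\subset\mathcal R$ be the open set where all these traces are nonzero and $\operatorname{spr}h<1$. It is nonempty because $e^{sH}\mathcal R\subset\mathcal R$.

For $h\in\mathcal H$, the polynomial $T\mapsto\operatorname{tr}(e^{TA}h)_U$ is nonconstant. So $\operatorname{spr}(e^{TA}h)_U=1$ for some $T>0$. By Step 1, this $T$ is one of the finitely many numbers
$$T_\Pi^\pm(h)=\frac{\pm(1+\det h_\Pi)-\operatorname{tr}h_\Pi}{\operatorname{tr}(Ah)_\Pi}. \tag{9}$$
Finitely many relatively closed sets thus cover $\mathcal H$, and one of them has an interior point. Fix $\Pi$ and a sign such that $T=T_\Pi^\pm(h)\ge0$ gives $\operatorname{spr}(e^{TA}h)_U=1$ for all $h$ in an open set.

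*Step 3: comparing $U$ with $\Pi$.* Write $\mathfrak l=\mathfrak s\oplus\mathfrak k$, where $\mathfrak k$ is the kernel of the action on $\Pi$ and $\mathfrak s\cong\mathfrak{sl}_2(\mathbb R)$. By irreducibility,
$$U=\operatorname{Sym}^j\Pi\otimes U'.$$
Here $\mathfrak s$ acts on the first factor, and $\mathfrak k+\mathbb RZ$ acts irreducibly on the second.

Let $\mathcal K$ be the group of $\mathfrak k$. Multiplying $h$ by an element of $\mathcal K$ does not change (9). So there are a fixed matrix $X$, a fixed $\tau$, and a nonempty open set of $k\in\mathcal K$ for which $X\otimes(ke^{\tau Z})_{U'}$ comes from $\mathcal R$ and has spectral radius one.

Consequently $\operatorname{spr}k_{U'}$ is constant on that set. Replacing the hyperbolic part of $k$ by its powers near one shows that the constant is one. Since $\det k_{U'}=1$, all eigenvalues of $k_{U'}$ have modulus one.

Let $\nu$ be an eigenvalue of $X$ of largest modulus. By Step 1, the spectrum of $(ke^{\tau Z})_{U'}$ lies in $\{\pm1/\nu\}$. By analyticity, it is constant on all of $\mathcal K$. Considering one-parameter subgroups shows that every element of $\mathfrak k$ is nilpotent on $U'$. By Engel's theorem and semisimplicity, $\mathfrak k$ acts trivially on $U'$.

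The complexification of $U$ is therefore a sum of copies of $\operatorname{Sym}^j\Pi$, on each of which $Z$ is a scalar $z$. On such a copy, $A$ has rank $j$. The matrix $M$ has $j+1$ distinct eigenvalues, all with imaginary part $\operatorname{Im}z$, so its rank is at least $j$. But (8) forces its rank to be at most one.

Since $A_U\ne0$, we conclude that $j=1$. As $M$ is singular, $z$ is real. Irreducibility now gives $\dim U'=1$. ∎

### D. Nonscalar gains for chains of length two

**Proposition 6.** If all $r_i=2$ and (P) holds, then $K_p$ and $K_d$ are positive scalar matrices.

*Proof.* Identify the state space with $\mathbb R^m\otimes\mathbb R^2$. By the grading, its invariant subspaces are the spaces $E\otimes\mathbb R^2$ with $E$ invariant under $K_p$ and $K_d$. In particular, the planes are the spaces $p\otimes\mathbb R^2$ with $p$ a common eigenvector.

By Proposition 5, the two gains are simultaneously triangular. Their diagonal entries are positive because $H$ is Hurwitz.

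Suppose that they are not both scalar. Let $E_1\ne\mathbb R^m$ be a joint eigenspace, with eigenvalue pair $\kappa_1=(k_1,d_1)$. There are $e\notin E_1$ and a pair $\kappa_2=(k_2,d_2)$ such that
$$K_pe=k_2e+a,\qquad K_de=d_2e+b,\qquad a,b\in E_1 .$$

For a given control and a pair $\kappa=(k,d)$, let $\Phi(\kappa)$ be the transition matrix of $\ddot q=-\lambda(kq+d\dot q)$. Let $c$ be its lower left entry. Appending an interval of length $T$ with $\lambda=0$ adds $Tc$ to the trace and leaves the determinant unchanged. For a small constant $\lambda$ applied during a time $s$,
$$c=-\frac{k\lambda}{\omega}e^{-d\lambda s/2}\sin\omega s,\qquad \omega^2=k\lambda-\frac{d^2\lambda^2}4. \tag{10}$$

*Case 1: $\kappa_1\ne\kappa_2$.* Fix a small $\lambda>0$, with frequencies $\omega_1,\omega_2$ for the two pairs. If $k_1=k_2$, choose $\lambda$ so that $\omega_1/\omega_2$ is irrational. Take $h_0\in\mathcal R$ with $c\ne0$ for both pairs, and put
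$$h(s)=e^{s(A+\lambda M)}e^{T'A}h_0 .$$
Let $\Phi_i(s)$ and $c_i(s)$ denote the corresponding data for $\kappa_i$. For large $T'$, the zeros of $c_i$ form the progression
$$\frac1{k_i\lambda T'}+O(T'^{-2})+\frac\pi{\omega_i}\mathbb Z .$$
If $\omega_1/\omega_2$ is irrational, the two progressions share at most one point. If it is rational, then $k_1\ne k_2$ and they are disjoint for large $T'$. Fix such a $T'$.

For large $s$, both $\Phi_i(s)$ are small. The functions
$$f_i(s)=\frac{|c_i|}{1+\det\Phi_i-\operatorname{sign}(c_i)\operatorname{tr}\Phi_i}$$
are then continuous and have no common zero. For $T>0$, the matrix $g=e^{TA}h(s)\in\mathcal R$ has an eigenvalue $\pm1$ for the pair $\kappa_i$ exactly when $Tf_i(s)=1$.

First choose a zero of $f_1$ and $T=1/f_2$. Then $g^2$ has a fixed vector in $(E_1+\mathbb Re)\otimes\mathbb R^2$ that is not in $E_1\otimes\mathbb R^2$. By (P), there is a common eigenvector $p_2$ with the pair $\kappa_2$.

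Next, between a zero of $f_1$ and a zero of $f_2$, there is a point where $f_1=f_2>0$. At that point, with $T=1/f_1$, the matrix $g^2$ fixes a vector $p_1\otimes\zeta_1+p_2\otimes\zeta_2$, where $p_1\in E_1$ and both terms are nonzero. This vector lies in no plane, which contradicts (P).

*Case 2: $\kappa_1=\kappa_2=\kappa$.* We construct $g\in\mathcal R$ for which $\Phi(\kappa)$ has a simple eigenvalue $\mu=\pm1$ with $\nabla\mu=0$. Gradients are taken in $(k,d)$ with the control fixed.

Take small values $0<\lambda_1<\lambda_2$, now with frequencies $\omega_1,\omega_2$ for the single pair $\kappa$. By (10), $\nabla\omega_1$ and $\nabla\omega_2$ are independent. Fix a control reaching $h_0\in\mathcal R$ with entry $c_0\ne0$. For large $N$ and $\theta\in(0,\pi)^2\times(0,\infty)$, set
$$s_i=\frac{\pi\lfloor N\omega_i/\pi\rfloor+\theta_i}{\omega_i},\qquad h_i=e^{s_i(A+\lambda_iM)},$$
$$g=e^{TA}h_0\,e^{TA}h_1\,e^{TA}h_2 .$$
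Here $T$ is defined by $T^3|c_0c_1c_2|=\theta_3$, where $c_i$ is the entry belonging to $h_i$.

The following estimates are uniform for $\theta$ in compact sets. For $i=1,2$, the $2\times2$ matrix of $h_i$ is $O(|c_i|)$ and its gradient is $O(N|c_i|)$. The time $T$ grows exponentially in $N$. Hence
$$\operatorname{tr}\Phi=T^3c_0c_1c_2+O(1/T),$$
and the gradient of the error is $O(N/T)$. Both $\det\Phi$ and its gradient tend to zero.

Put $f=|\operatorname{tr}\Phi|-1-\det\Phi$. By (10), as $N\to\infty$,
$$\Big(f,\frac{\nabla f}N\Big)\longrightarrow\Big(\theta_3-1,\ \theta_3\sum_{i=1}^2\big[\cot\theta_i\,\nabla\omega_i-(0,\lambda_i/2)\big]\Big).$$
The limit has a nondegenerate zero. By Brouwer degree, for large $N$ there is a $\theta$ with $f=0$ and $\nabla f=0$. Then $\mu=\operatorname{sign}\operatorname{tr}\Phi$ is a simple eigenvalue. Differentiating the characteristic equation gives $\nabla\mu=0$.

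Let $\zeta(\kappa)$ be a smooth eigenvector for this eigenvalue, and put
$$\xi=e\otimes\zeta+a\otimes\partial_k\zeta+b\otimes\partial_d\zeta .$$
The variational equation gives
$$g\xi=e\otimes\Phi\zeta+a\otimes\partial_k(\Phi\zeta)+b\otimes\partial_d(\Phi\zeta)=\mu\xi .$$
By (P), $\xi$ lies in a plane. So there is a common eigenvector in $(E_1+\mathbb Re)\setminus E_1$. Its eigenvalue pair is $\kappa$, which contradicts the definition of $E_1$. ∎

This completes the proof of Theorem 1.

**Remark 1.** The gains flown in [2] are $F=-\gamma B^\top P$, where $P$ consists of scalar blocks. They are universal for every $\gamma>0$. The matrix inequality used in [2] also admits nonscalar gains, and none of those is universal.

**Remark 2.** The negative statements use state-dependent sets, which belong to the flat systems $\sigma_i^{(r_i)}=\rho(\xi)u_i$, $\|u\|\le1$. They do not assert that an excluded gain fails for every particular constraint.

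## IV. Application and comparison

### A. Torque-limited mechanical systems

Consider
$$D(q)\ddot q+C(q,\dot q)\dot q+G(q)=u\in\mathcal U,\qquad q\in\mathbb R^m ,$$
with smooth coefficients and a compact convex set $\mathcal U$. Assume that, for all $q$:

- $D(q)$ is positive definite and $\|D(q)\|\le\bar D$;
- $C(q,\dot q)\dot q$ is quadratic in $\dot q$, with norm at most $\bar c\|\dot q\|^2$;
- $\mathcal U$ contains the ball of radius $\delta>0$ about $G(q)$.

The flat output is $x=q-q^{\rm ref}$, for a constant target $q^{\rm ref}$.

**Procedure 1.**

1. Choose any $k_p,k_d>0$ and any speed $\bar s>0$ with $\bar c\bar s^2<\delta$.
2. Compute $y=-\min\{k_p,\ k_d\bar s/\|x\|\}\,x-k_d\dot x$.
3. Apply $u=G+C\dot q+\lambda Dy$, with the largest $\lambda\in(0,1]$ for which $u\in\mathcal U$.

**Proposition 7.** For every initial position and every initial velocity with $\|\dot q(0)\|\le\bar s$, Procedure 1 is defined for all time. It keeps $\|\dot q\|\le\bar s$ and drives $(q,\dot q)$ to $(q^{\rm ref},0)$.

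*Proof.* On $\Omega=\{\bar c\|\dot q\|^2<\delta\}$, the sets $\mathcal V=D^{-1}(\mathcal U-G-C\dot q)$ contain zero in their interior and have a locally Lipschitz gauge. They are even in $\dot q$, hence reversible. By Proposition 3, it suffices to prove confinement.

The closed loop is $\ddot x=-\lambda k_d(\dot x+w)$ with $\|w\|\le\bar s$. So $\|\dot x\|\le\bar s$ is preserved, and
$$\lambda\ge\lambda_0=\min\Big\{1,\ \frac{\delta-\bar c\bar s^2}{2k_d\bar s\bar D}\Big\}.$$

Let $\nu=\frac d{dt}\|x\|$ and $X=\max\{k_d\bar s/k_p,\ 2\bar s/(\lambda_0k_d)\}$. Whenever $\|x\|\ge X$ and $\nu\ge0$,
$$\dot\nu\le\frac{\bar s^2}{\|x\|}-\lambda k_d(\bar s+\nu)\le-\frac{\lambda_0k_d\bar s}2 .$$
Therefore $\|x(t)\|\le\max\{\|x(0)\|,X\}+\bar s/(\lambda_0k_d)$. ∎

The translational quadcopter model of [2] has $\bar c=0$, so any $\bar s$ is allowed.

### B. Saturations that change the direction

Preserving the direction is essential to Proposition 3. Let $m=2$ and $r_1=r_2=2$. Consider any saturation rule $\Sigma(\mathcal V,y)$ that is defined for compact convex neighborhoods $\mathcal V$ of zero and commutes with rotations.

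**Proposition 8.** Suppose that some $v_0=\Sigma(\mathcal V_0,y_0)\ne0$ makes an angle in $(0,\pi/2)$ with $y_0$. Then some positive scalar PD gains produce a periodic orbit under a convex constraint that depends only on position. For nearest-point projection, such a constraint exists for every pair of positive scalar gains.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. The angle condition allows us to choose $k_p,k_d>0$ and a real $\omega\ne0$ such that
$$y_0/v_0=(k_p+ik_d\omega)/\omega^2. \tag{11}$$
Along $\sigma=-v_0e^{i\omega t}/\omega^2$, the PD command is $y_0e^{i\omega t}$ and the acceleration is $v_0e^{i\omega t}$.

Near this circle, let $\mathcal V(\sigma)$ be $\mathcal V_0$ rotated by $\arg(-\sigma/v_0)$. Elsewhere, interpolate its gauge linearly with that of a disc. This constraint is convex and reversible, and the circle is an orbit.

For projection with given gains, take $0<\omega^2<k_p$ and $v_0=1$, and define $y_0$ by (11). The set
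$$\mathcal V_0=\{v:|v|\le2,\ \langle y_0-v_0,v-v_0\rangle\le0\}$$
contains zero in its interior, because $\operatorname{Re}y_0>1$. The projection of $y_0$ onto it is $v_0$. ∎

## V. Conclusion

Linear feedback with direction-preserving saturation can be designed for all reversible constraints at once exactly when the flat outputs have order at most two. When all orders equal two, scalar PD feedback is the only such design, and its domain of attraction is the full set of initial states of confined trajectories. With a capped position term, it gives an explicit regulator for torque-limited mechanical systems.

The results assume an exact model and a constant target, and they have not been tested experimentally. When first-order and second-order outputs are mixed, we have exhibited universal gains but have not listed all of them.
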